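\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=3.25cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof of clustering in hardmax transformers]{A short proof of clustering\\ in pure-attention hardmax transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alcalde, Fantuzzi and Zuazua proved that the tokens of a deep pure-attention hardmax transformer cluster on the boundary of a polytope whose vertices are occupied by special tokens, the \emph{leaders}. We give a short, self-contained proof of their full theorem. Each layer multiplies the token matrix by one of finitely many stochastic matrices, and the resulting steps tend to zero. These two facts alone force convergence to a limit that is fixed by the matrix of every late layer. The description of the clusters then takes a few lines.
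\end{abstract}
\maketitle

\section{Introduction}
A transformer represents its input by points of a Euclidean space, called \emph{tokens}, and its self-attention layers tend to gather these points into clusters. Alcalde, Fantuzzi and Zuazua \cite{AFZ} described the clusters for \emph{pure-attention hardmax transformers}. The purpose of this note is to prove their result by a much shorter argument.

The model depends on a number $\alpha>0$ and a matrix $A\in\R^{d\times d}$. Write $[n]=\{1,\dots,n\}$. From layer $t\ge0$ to the next, the tokens $z_1^t,\dots,z_n^t\in\R^d$ move according to
\begin{subequations}\label{eq:model}
\begin{equation}\label{eq:model-a}
z_i^{t+1}=z_i^t+\frac{\alpha}{1+\alpha}\,\frac1{|\C_i^t|}\sum_{j\in\C_i^t}\big(z_j^t-z_i^t\big),
\end{equation}
the tokens that attract $z_i$ being those with index in
\begin{equation}\label{eq:model-b}
\C_i^t=\Big\{j\in[n]:\ \langle Az_i^t,z_j^t\rangle=\max_{\ell\in[n]}\langle Az_i^t,z_\ell^t\rangle\Big\}.
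\end{equation}
\end{subequations}

\subsection{The result}
The limiting configuration is organized by the tokens that come to attend only to themselves.

\begin{definition}
We call $z_i$ a \emph{leader} if $\C_i^t=\{i\}$ in at least one layer $t$. The set of leaders is denoted by $\mathcal L$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.1]{AFZ}}]\label{thm:main}
Let $A$ be symmetric positive definite, and let $z_1^0,\dots,z_n^0$ be distinct and nonzero. Then $\mathcal L\neq\emptyset$, and there are a convex polytope $\K$ with $|\mathcal L|$ vertices and a finite set $\mathcal S\subset\partial\K$ with the following properties.
\begin{enumerate}[(i)]
\item Each token has a limit, which belongs to $\mathcal S$.
\item Each leader reaches a vertex of $\K$ after finitely many layers and stays there. Different leaders reach different vertices.
\item Each point of $\mathcal S$ other than a vertex is the projection of the origin onto a face of $\K$, in the norm defined by $A$.
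\end{enumerate}
\end{theorem}

\begin{remark}
The boundary is taken in $\R^d$, and a face is the set of maximizers on $\K$ of a nonzero linear function. Thus $\K$ is one of its own faces when it has empty interior. This case is needed: for $A=I$, the tokens $(-1,1)$, $(0,1)$, $(1,1)$ never move, and the middle one is the projection of the origin onto the whole segment $\K$.
\end{remark}

The proof has three steps. First, tokens stay distinct and their steps tend to zero (Lemma~\ref{lem:basic}). Second, all tokens converge, and in every late layer the limit of a token is \emph{exactly} the average of the limits of the tokens attracting it (Proposition~\ref{prop:conv}). This is the main step, and it involves no geometry of polytopes. Third, we take $\mathcal S$ to be the set of limits and $\K$ its convex hull, and check the stated properties (Lemmas~\ref{lem:face}--\ref{lem:vertex}).

\subsection{Related work}
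The proof in \cite{AFZ}, modeled on the continuous-time softmax analysis of Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR}, locates the possible limits before showing that limits exist. It constructs a limiting polytope, introduces a set of candidate cluster points, and proves that this set is finite and attracting. A separation estimate and an induction over the norms of the candidates then rule out endless jumps between their neighborhoods \cite[\S4]{AFZ}. A further perturbation argument, in two cases, places a leader at each vertex \cite[Lemma 5.4]{AFZ}. We prove convergence first. The candidate set, the neighborhood estimates, the induction over norms and the case distinction all become unnecessary.

Several elementary ingredients are taken from \cite{AFZ} and reproved here. The nesting of convex hulls and the computations in Lemma~\ref{lem:basic} are those of \cite[\S3]{AFZ}, except that we retain a squared step which is discarded there. The supporting inequality in Lemma~\ref{lem:face} is the one that defines the candidate set of \cite{AFZ}. The immobility of leaders, the choice of a longest token to produce one, and the use of the extremality of a vertex appear in \cite[\S5]{AFZ}.

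Proposition~\ref{prop:conv} adapts a classical idea for iterations drawn from a finite family of maps: an accumulation point is fixed by all maps used at late times, so the distance to it is eventually monotone. See Elsner, Koltracht and Neumann \cite{EKN} for paracontractions, Tam \cite{Tam} for state-dependent switching, and Vladimirov, Elsner and Beyn \cite{VEB} for the role of vanishing steps. We need only a version for a single trajectory, and we prove it directly.

Hardmax dynamics have since been revisited in \cite{AFZ2}, for use in sequence interpolation, and interpreted as a Frank--Wolfe method in \cite{AGR}. In particular, \cite[Theorem 4.2]{AGR} solves \eqref{eq:model} explicitly when all vertices of the initial convex hull are leaders from the start and no token faces a tie. We know of no earlier proof of Theorem~\ref{thm:main} for general initial values other than the original one.

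\subsection{Outline}
Sections~\ref{sec:prelim}, \ref{sec:conv} and~\ref{sec:leaders} carry out the three steps, without relying on any cited result. Section~\ref{sec:conclusion} records two by-products, including an exponential rate of convergence.

\section{Preliminary observations}\label{sec:prelim}
We work under the hypotheses of Theorem~\ref{thm:main}, with the inner product $x\cdot y=\langle Ax,y\rangle$ and its norm $\|x\|$. Expanding $\|y-x\|^2$ shows that
\begin{equation}\label{eq:pyth}
x\cdot y\ge\|x\|^2\quad\Longrightarrow\quad \|y-x\|^2\le\|y\|^2-\|x\|^2 .
\end{equation}
Put $\gamma=\alpha/(1+\alpha)\in(0,1)$, and let $m_i^t$ be the average of $z_j^t$ over $j\in\C_i^t$. Then \eqref{eq:model-a} reads
\begin{equation}\label{eq:step}
z_i^{t+1}=(1-\gamma)z_i^t+\gamma m_i^t .
\end{equation}
Hence the convex hulls $\K_t$ of $\{z_1^t,\dots,z_n^t\}$ satisfy $\K_{t+1}\subseteq\K_t$, and the tokens are bounded. By \eqref{eq:model-b}, the point $m_i^t\in\K_t$ satisfies
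\begin{equation}\label{eq:max}
z_i^t\cdot y\le z_i^t\cdot m_i^t\qquad\text{for all }y\in\K_t .
\end{equation}

\begin{lemma}\label{lem:basic}
The tokens are distinct in every layer. For each $i$, the norm $\|z_i^t\|$ is nondecreasing in $t$, and $z_i^{t+1}-z_i^t\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:max} we have $z_i^t\cdot(m_i^t-m_j^t)\ge0\ge z_j^t\cdot(m_i^t-m_j^t)$, so \eqref{eq:step} gives
\[
(z_i^t-z_j^t)\cdot(z_i^{t+1}-z_j^{t+1})\ge(1-\gamma)\|z_i^t-z_j^t\|^2 .
\]
Thus distinct tokens remain distinct. Next, \eqref{eq:step} and \eqref{eq:max} with $y=z_i^t$ give $z_i^t\cdot z_i^{t+1}\ge\|z_i^t\|^2$. By \eqref{eq:pyth},
\[
\|z_i^{t+1}-z_i^t\|^2\le\|z_i^{t+1}\|^2-\|z_i^t\|^2 .
\]
So the bounded sequence $\|z_i^t\|$ is nondecreasing, and the right-hand side tends to zero.
\end{proof}

\section{Convergence to clusters}\label{sec:conv}
Let $Z^t\in\R^{n\times d}$ be the matrix with rows $z_1^t,\dots,z_n^t$. Equation \eqref{eq:step} says that
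\[
Z^{t+1}=M_tZ^t,\qquad (M_t)_{ij}=(1-\gamma)\delta_{ij}+\gamma\,\frac{\mathbf 1_{\{j\in\C_i^t\}}}{|\C_i^t|}.
\]
Since $M_t$ is determined by $n$ subsets of $[n]$, it takes only finitely many values. Each $M_t$ is row-stochastic, so $\|M_tX\|_\infty\le\|X\|_\infty$, where $\|X\|_\infty$ denotes the largest norm of a row of $X\in\R^{n\times d}$.

\begin{prop}\label{prop:conv}
Each token $z_i^t$ converges to a point $p_i$, and there is a layer $T$ such that
\begin{equation}\label{eq:mean}
p_i=\frac1{|\C_i^t|}\sum_{j\in\C_i^t}p_j\qquad\text{for all }i\in[n]\text{ and }t\ge T.
\end{equation}
\end{prop}
\begin{proof}
Let $P$, with rows $p_1,\dots,p_n$, be an accumulation point of the bounded sequence $Z^t$, and set $r_t=\|Z^t-P\|_\infty$. As there are finitely many matrices $M_t$, there is an $\varepsilon>0$ such that, for every $t$,
\[
\|M_tP-P\|_\infty<3\varepsilon\quad\Longrightarrow\quad M_tP=P .
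\]
By Lemma~\ref{lem:basic} and the choice of $P$, we can pick $T$ with $r_T<\varepsilon$ and $\|Z^{t+1}-Z^t\|_\infty<\varepsilon$ for all $t\ge T$. If $t\ge T$ and $r_t<\varepsilon$, then
\[
\|M_tP-P\|_\infty\le\|M_t(P-Z^t)\|_\infty+\|Z^{t+1}-Z^t\|_\infty+\|Z^t-P\|_\infty<3\varepsilon .
\]
Hence $M_tP=P$, and therefore $r_{t+1}=\|M_t(Z^t-P)\|_\infty\le r_t<\varepsilon$. By induction, both conclusions hold for all $t\ge T$. The first is \eqref{eq:mean}. The second gives $r_t\to0$, because a subsequence of $r_t$ tends to zero.
\end{proof}

\section{Cluster points and leaders}\label{sec:leaders}
Let $\mathcal S=\{p_1,\dots,p_n\}$, and let $\K$ be the convex hull of $\mathcal S$. The sets $\K_t$ are closed, convex and nested, so $\K\subseteq\K_t$ for every $t$.

\subsection{Cluster points are projections}
The position of the limits is inherited from \eqref{eq:max}.

\begin{lemma}\label{lem:face}
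Each $p_i$ lies on $\partial\K$ and is the projection of the origin onto a face of $\K$.
\end{lemma}
\begin{proof}
By \eqref{eq:step} we have $m_i^t\to p_i$, so letting $t\to\infty$ in \eqref{eq:max} gives $p_i\cdot y\le\|p_i\|^2$ for all $y\in\K$. Also $\|p_i\|\ge\|z_i^0\|>0$ by Lemma~\ref{lem:basic}. The hyperplane $H=\{y:p_i\cdot y=\|p_i\|^2\}$ therefore supports $\K$ at $p_i$, so $p_i\in\partial\K$. By \eqref{eq:pyth}, $p_i$ is the point nearest to the origin in $H$, hence also in the face $\K\cap H$.
\end{proof}

\subsection{Leaders correspond to vertices}
We treat the two directions separately.

\begin{lemma}\label{lem:leader}
If $\C_i^t=\{i\}$, then $z_i^s=p_i$ for all $s\ge t$, and $p_i$ is a vertex of $\K$.
\end{lemma}
\begin{proof}
Put $v=z_i^t$. By hypothesis, $v$ is the only maximizer of $y\mapsto v\cdot y$ on $\K_t$, hence on any subset of $\K_t$ that contains $v$. If $s\ge t$ and $z_i^s=v$, then $\K_s$ is such a subset, so $m_i^s=v$ by \eqref{eq:max}, and $z_i^{s+1}=v$. By induction the token stays at $v$, and $p_i=v$. Now $\K$ is also such a subset, so $v$ is one of its vertices.
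\end{proof}

\begin{lemma}\label{lem:vertex}
Every vertex $v$ of $\K$ is the limit of a leader.
\end{lemma}
\begin{proof}
The vertices of $\K$ belong to $\mathcal S$. Among the indices $i$ with $p_i=v$, choose one for which $\|z_i^T\|$ is largest, and let $j\in\C_i^T$. A vertex can be an average of points of $\K$ only if they all equal it, so \eqref{eq:mean} gives $p_j=v$. Since $z_i^T\cdot z_j^T\ge\|z_i^T\|^2$ by \eqref{eq:model-b}, we obtain from \eqref{eq:pyth} and the choice of $i$ that
\[
\|z_j^T-z_i^T\|^2\le\|z_j^T\|^2-\|z_i^T\|^2\le0 .
\]
The tokens are distinct, so $j=i$. Thus $\C_i^T=\{i\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:conv} gives (i), and Lemma~\ref{lem:face} gives $\mathcal S\subset\partial\K$ and (iii). By Lemma~\ref{lem:leader}, each leader stops at a vertex after finitely many layers. Two leaders cannot stop at the same vertex, by Lemma~\ref{lem:basic}, which proves (ii). By Lemma~\ref{lem:vertex}, every vertex is reached in this way. Hence $\K$ has exactly $|\mathcal L|$ vertices, and in particular $\mathcal L\ne\emptyset$.
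\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}
The discontinuity of hardmax attention is compensated by the fact that it has only finitely many attention patterns. This finiteness turns small steps into the exact identity \eqref{eq:mean}, which yields both the convergence of tokens and the presence of a leader at each vertex. We close with two further consequences, which play no part in the proof above.

\subsection*{Speed of convergence}
The convergence in Theorem~\ref{thm:main} is always exponential, with constants that may depend on the initial values. To see this, enlarge $T$ so that all leaders have stopped by layer $T$, and fix $t\ge T$. Let $u^t\in\{0,1\}^n$ be the indicator vector of the non-leaders. For $s\ge t$, put $u^{s+1}=M_su^s\in[0,1]^n$ and $J_s=\{i:u_i^s=1\}$. Then $i\in J_{s+1}$ if and only if $\{i\}\cup\C_i^s\subseteq J_s$, so the sets $J_s$ are nested and contain no index of a leader. An index $i$ maximizing $\|z_i^s\|$ over $J_s$ cannot belong to $J_{s+1}$, for otherwise the inequality in the proof of Lemma~\ref{lem:vertex}, taken at layer $s$, would give $\C_i^s=\{i\}$. Hence $J_{t+n}=\emptyset$.

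Only finitely many products $M_{t+n-1}\cdots M_t$ occur, so the entries of $u^{t+n}$ are at most some $\theta<1$ independent of $t$. Finally, $Z^{t+n}-P=M_{t+n-1}\cdots M_t(Z^t-P)$ and $\|z_i^t-p_i\|\le r_tu_i^t$ for each $i$. It follows that $r_{t+n}\le\theta r_t$ for all $t\ge T$.

\subsection*{General attention matrices}
The proof of Proposition~\ref{prop:conv} works with any norm on $\R^d$, and it uses the hypotheses on $A$ only to know that the steps tend to zero. For an arbitrary matrix $A$, therefore, a trajectory of \eqref{eq:model} converges if and only if $Z^{t+1}-Z^t\to0$. The convergence part of the question raised in \cite[\S7]{AFZ} for non-symmetric or singular $A$ thus reduces to deciding when the steps vanish. We do not address that question here.

\end{document}
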